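# Private One-Shot Federated Learning under Dropouts and Collusion: Limits for Every Setup and Algorithms to Achieve Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, strongly convex learning in dimension $d$, where each of $m$ machines holds $n$ samples and sends one message to an untrusted server. Messages may have any length, and the parties may share arbitrary correlated keys. The protocol must be differentially private against the server together with any $t$ machines, and it must survive the loss of $u$ messages on average. We prove that the minimax error is
$$\tilde\Theta\left(\frac1{\sqrt{mn}}+\frac{t+u}{m\sqrt n}\Big(\frac{1+u}{m^2n^2}\Big)^{1/d}\right).$$
Privacy therefore produces the curse of dimensionality known for short messages, even if nobody colludes. At a constant dropout rate, no setup improves on independent local noise. For $n=1$ and a constant fraction of colluders, we also determine the minimax error of every non-degenerate family of smooth convex losses. It is given by a factorization norm of the gradients and is attained by averaging noisy feature vectors.

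**Keywords:** Federated learning, One-shot protocols, Differential privacy, Secure aggregation, Statistical optimization.

## 1 Introduction

Federated learning leaves data on the devices that produced it, largely in order to protect it. These devices are often offline, so it is attractive to let each of them speak only once. Salehkaleybar, Sharifnassab and Golestani (2019), cited below as SSG, found the cost of doing so with short messages. With $B\ge d\log(mn)$ bits per machine and fixed $d$, the optimal error is $\tilde\Theta\big((mn)^{-1/2}+n^{-1/2}(mB)^{-1/d}\big)$. Their model imposes no privacy requirement.

In this paper, we remove the limit on message length and require privacy. Before the data are drawn, a trusted dealer may hand out any correlated keys. This covers local privacy, correlated noise, secure aggregation, shuffling and non-interactive secure computation. We obtain three kinds of results.

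- We give matching lower and upper bounds for any number of colluding machines and any dropout rate up to a constant.
- We characterize the optimal error for a prescribed family of losses.
- We show that dropouts alone make a standard regression problem require superpolynomially many machines.

### 1.1 Background

#### 1.1.1 Upper bounds

In the local model, each message is private by itself. One-shot convex learners in this model were given by Smith et al. (2017), Zheng et al. (2017) and Wang et al. (2019).

Secure aggregation needs much less noise, but it recovers from dropouts through additional rounds (Bonawitz et al., 2017). Vithana et al. (2024) avoid these rounds for mean estimation by using correlated Gaussian noise. Their converse concerns additive noise with linear decoding.

With general keys, any finite function can be evaluated in one shot (Beimel et al., 2014). A coalition then learns the *residual function*, meaning the output for every choice of its own inputs. This leakage is unavoidable (Halevi et al., 2011).

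#### 1.1.2 Lower bounds

Dagan and Feldman (2020) proved exponential lower bounds for one-shot convex learning in the local model. Edmonds et al. (2020) characterized the local sample complexity of linear queries by a factorization norm. These local-model bounds do not cover correlated keys.

For shuffling with collusion, lower bounds were obtained by Balcer et al. (2021) and Cheu and Ullman (2021). Closest to our work is the bound of Beimel et al. (2020) for the "nested common element" problem. There a coalition replays the protocol on many inputs and then applies a fingerprinting attack (Bun et al., 2014). The collusion half of our Theorem 1 builds on this idea.

We know of no earlier minimax rate for learning with arbitrary keys, and of no lower bound on the accuracy lost to dropouts that holds for all one-shot protocols.

#### 1.1.3 One-shot vs. several-shot models

With interaction, noisy gradient descent attains the centralized rate up to factors polynomial in $d$ and $1/\varepsilon$, and logarithms (Lowy and Razaviyayn, 2021; Cheu et al., 2022). With an honest majority, two rounds of shuffling simulate a trusted curator (Beimel et al., 2020). One might expect a machine that answers no queries to reveal less. Our results show that the opposite holds at equal accuracy.

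### 1.2 Our contributions

Let $\mathcal E^*$ denote the minimax error, let $\varepsilon$ be the privacy parameter, and put
$$M=\frac{mn\varepsilon}{\sqrt{1+u}} .$$
Table 1 lists the results. The functional $\mathcal K$ is defined in Section 5.

| Losses | Assumptions | Result | Ref. |
|---|---|---|---|
| All smooth convex | any $n,t$; $u\le m/20$ | $\mathcal E^*=\tilde\Theta\big(\frac1{\sqrt{mn}}+\frac{t+u}{m\sqrt n}(1+M)^{-2/d}\big)$ | Th. 1, 2 |
| Any non-degenerate family | $n=1$, $t\gtrsim\lambda m$ | $\mathcal E^*=\tilde\Theta\big(m^{-1/2}+\mathcal K(1/M)\big)$ | Th. 3 |
| Huber regression | $n=1$, $t=0$, $d\gtrsim\log m$ | $\mathcal E^*=\Omega\big((u/m)^2/\log^3m\big)$ | Th. 4 |

*Table 1: Summary of results.*

The quantity $M^2$ plays the role that the total number of bits plays in SSG. The factor $(t+u)/m$ has no counterpart there, and attaining it requires a new algorithm.

### 1.3 Outline

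Section 2 defines the model. Section 3 states the main lower bound, and Section 4 gives the matching algorithm. Section 5 treats prescribed losses, and Section 6 discusses open questions. The proofs are in the appendices.

## 2 Problem Definition

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. Machine $i$ holds a list $X_i$ of $n$ independent samples from an unknown distribution $P$ over functions on $\Theta$. The goal is to estimate the minimizer $\theta^*$ of $F=\mathbb E_{f\sim P}f$.

**Assumption 1 (Smoothness and convexity).**

- The samples lie in the class $\mathcal F$ of convex differentiable functions whose gradient is 1-Lipschitz and has norm at most 1.
- For a known $\lambda\in(0,1/4]$, the function $F-\frac\lambda2\|\cdot\|^2$ is convex. Moreover, $\nabla F(\theta^*)=0$.

Up to normalization, and with a ball in place of a cube, these are the assumptions of SSG.

A *protocol* draws keys $(\omega_0,\dots,\omega_m)$ from an arbitrary joint law, independently of the data. The keys include all private coins. Machine $i$ sends a message $Y_i$ computed from $(X_i,\omega_i)$. Each message is lost independently with probability $p=u/m$. The server computes $\hat\theta$ from $\omega_0$, the set $A$ of machines whose messages arrived, and $(Y_i)_{i\in A}$.

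The protocol has *error* $\mathcal E$ if, for every admissible $P$,
$$\Pr\big(\|\hat\theta-\theta^*\|\le\mathcal E\big)\ge2/3 .$$

Two laws $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for all events $E$.

**Definition 1.** A protocol is *$t$-private* if, for every set $T$ of at most $t$ machines, the view
$$V_T=\big(\omega_0,\ (\omega_i)_{i\in T},\ (Y_i)_{i\notin T}\big)$$
has $(\varepsilon,\delta)$-close laws on any two datasets that differ in one sample.

As in Vithana et al. (2024), the view contains all honest messages, since privacy must also hold when none happens to be lost. We write $\mathcal E^*$ for the infimum of the errors of $t$-private protocols.

Secure aggregation is the special case in which $u=0$ and the keys are masks that sum to zero. Shuffling is secure aggregation of message histograms.

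Throughout, we assume
$$m\ge2,\quad 0\le t<m,\quad 0\le u\le m/20,\quad 0<\varepsilon\le1,\quad 0<\delta\le\frac1{1000\,mn}.$$
The letters $c$ and $C$ denote universal positive constants. A tilde hides factors polynomial in $d$, $1/\lambda$, $1/\varepsilon$ and $\log(mn/\delta)$.

## 3 Main Lower Bound

**Theorem 1.** *Under Assumption 1, every $t$-private protocol has error*
$$\mathcal E\ \ge\ c\,\max\left(\frac1{\sqrt{mn}},\ \frac{t+u}{m\sqrt n\,\log^{3/2}(mn)}\,(1+M)^{-2/d}\right).$$

The proof is in Appendix B. SSG observed that subsampling the messages of a one-shot protocol moves the minimizer, so that the messages determine $\nabla F$ on a whole region. They used this to count bits. We use it as an attack. By discarding messages, or by rewriting those of its accomplices, the server can move the minimizer over a ball of radius about $(t+u)/(m\sqrt n)$.

It remains to bound how many independent values of $\nabla F$ can be revealed privately. The usual fingerprinting bound gives $(mn\varepsilon)^2$. The following observation divides this number by $1+u$.

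**Insight 1.** *A server that can decode without machine $i$ can compute the influence of that machine on the output, so this influence must be private by itself. Tolerance to dropouts forces the influences to have a small sum of squares.*

Together with Theorem 2, the bound shows how many failures a one-shot system can afford.

**Corollary 1.** *Fix $d$, $\lambda$ and $\varepsilon$, and let $n=1$. Up to logarithmic factors, the centralized error $m^{-1/2}$ is attainable*

- *without collusion, if and only if $u\lesssim m^{(d+4)/(2d+2)}$;*
- *without dropouts, if and only if $t\lesssim m^{1/2+2/d}$.*

Both exponents tend to $1/2$ as $d$ grows.

## 4 P-MRE Algorithm and its Error Upper Bound

The Private Multi-Resolution Estimator (P-MRE) has two stages. The first gives each machine $i$ a center $c_i$ within a known distance $\rho$ of $\theta^*$. The second is a private version of the MRE-C algorithm of SSG, run around these centers.

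The difficulty lies in making $\rho$ much smaller than $n^{-1/2}$, the accuracy of one machine. We run gradient descent inside a secure computation, and guard it so that no replay can divert it to another trajectory.

Let $J$ be the largest integer with $(9\cdot2^J)^{d/2}\le M$. Set
$$K=\Big\lceil\frac{2\log(mn)}\lambda\Big\rceil,\qquad \kappa=\frac3\varepsilon\sqrt{(K+2|J|+4)\log\frac1\delta},\qquad \tau=C\kappa\sqrt{\frac{d\log(mnK)}n},$$
$$\alpha=\frac{t+10u+1}m,\qquad \Lambda=\frac{42Kd^{3/2}}\lambda .$$
Let $F_i$ be the average of the samples of machine $i$, and let $\Pi$ be the projection onto $\Theta$. For independent standard Gaussian vectors $\zeta_{ik}$, put
$$\gamma_{ik}(\theta)=\nabla F_i(\theta)+\frac{2\kappa}n\,\zeta_{ik},\qquad 0\le k<K .$$

**Stage 1, local version (if $\alpha\Lambda>1$).** Machine $i$ starts at $0$ and takes the $K$ steps $\theta\leftarrow\Pi(\theta-\gamma_{ik}(\theta))$. It sends the last iterate as $c_i$. Set $\rho=\min\big(2,\ 1/(mn)+\tau/\lambda\big)$.

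**Stage 1, guarded version (if $\alpha\Lambda\le1$).** Define
$$\rho_0=1,\qquad \rho_{k+1}=\Big(1-\frac\lambda2\Big)\rho_k+\frac\tau{\sqrt m}+\frac{\lambda\Lambda\alpha\tau}2,\qquad b_k=\alpha(\rho_k+\tau).$$
Abort, with output $0$, if more than $10u$ machines are missing. Otherwise start at $\theta_0=0$ and repeat for $k=0,\dots,K-1$:

1. Compute $g_k=\frac1m\sum_{i\in A}\operatorname{clip}\big(\gamma_{ik}(\theta_k)\big)$, where clip is the projection onto the ball of radius $\rho_k+\tau$.
2. Locate $g_k$ in a cubic grid of side $40Kd\,b_k$ with an independent uniform shift. Abort if $g_k$ is within $b_k$ of the boundary of its cell.
3. Set $\theta_{k+1}=\Pi(\theta_k-\bar g_k)$, where $\bar g_k$ is the center of that cell.

All machines use $c_i=\theta_K$, and $\rho=\min(2,\rho_K)$. Rounding to a shifted grid is a standard device in replicable learning (Impagliazzo et al., 2022).

**Stage 2.** If $J<0$, output the center of any machine in $A$. Otherwise, for $0\le l\le J$, let $h_l=2^{-l}\rho$ and fix a maximal $h_l$-separated set $\mathcal G_l\subset\Theta$. For $l\ge1$, the *parent* $x'$ of $x\in\mathcal G_l$ is a nearest point of $\mathcal G_{l-1}$. For $l=0$, machine $i$ uses $x'=c_i$.

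Machine $i$ forms the following blocks.

- The root block is $\nabla F_i(c_i)$. Its scale is $\Delta=2/n$.
- Block $l$ has one entry for each $x\in\mathcal G_l$. The entry is $\nabla F_i(x)-\nabla F_i(x')$ if $\|x-c_i\|\le4\rho$, and zero otherwise. Its scale is $\Delta=\Delta_l=8h_l(9\cdot2^l)^{d/2}/n$.

For each block, the dealer draws independent standard Gaussian vectors $G_0,\dots,G_m$ and sets
$$W_i=G_i-\frac1m\sum_{j=1}^mG_j+\frac{G_0}m. \tag{1}$$
This is correlated noise of the kind used by Vithana et al. (2024). Machine $i$ adds $\kappa\Delta W_i$ to the block.

A point $x\in\mathcal G_J$ is a *candidate* if it is within $2\rho$ of $c_i$ for all $i\in A$. To form $\hat\nabla F(x)$, add the noisy root block to the noisy entries of $x$ and its ancestors, and average over $A$. The output is a candidate with the smallest $\|\hat\nabla F(x)\|$, or $0$ if there is no candidate.

**Messages.** In the local version, the centers and noisy blocks are sent directly. In the guarded version, the dealer fixes all noises and shifts. The two stages then form one function of the inputs, which is evaluated in one shot by Lemma 6.

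**Theorem 2.** *P-MRE is $t$-private. Under Assumption 1, its error is*
$$\tilde O\left(\frac1{\sqrt{mn}}+\frac{t+u}{m\sqrt n}\,(1+M)^{-2/d}\right).$$
*If $u/m$ is bounded below by a constant, the same error is attained with independent noise and no shared keys.*

The proof is in Appendix C. In particular, at a constant dropout rate the optimal error is $\tilde\Theta\big((mn)^{-1/2}+n^{-1/2}(mn^2)^{-1/d}\big)$. This is the rate of SSG with $B=n^2$, however long the messages are.

## 5 Learning with a Prescribed Loss

In this section $n=1$. We fix a family of losses $\ell(\cdot;z)\in\mathcal F$, indexed by data points $z\in Z$. In place of Assumption 1, we allow every distribution $P$ on $Z$, and $\theta^*$ is the minimizer over $\Theta$ of
$$F_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta;z)+\frac\lambda2\|\theta\|^2,\qquad 0<\lambda\le\frac14 .$$

**Assumption 2 (Non-degeneracy).**

- Some $z_0\in Z$ has $\nabla\ell(\cdot;z_0)=0$.
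- There is an $r\in(0,1]$ such that, for every $\theta\in\Theta$, the convex hull of $\{\nabla\ell(\theta;z):z\in Z\}$ contains the ball of radius $r$ about $0$.

For example, logistic regression with features in the unit ball satisfies this with $r=1/4$.

**Definition 2.** An *$(\eta,\Gamma)$-factorization* consists of vectors $\phi(z)$ and $\psi_{\theta,v}$ in a Hilbert space, with $\|\phi(z)\|\le1$ and $\|\psi_{\theta,v}\|\le\Gamma$, such that
$$\big|\langle v,\nabla\ell(\theta;z)\rangle-\langle\psi_{\theta,v},\phi(z)\rangle\big|\le\eta$$
for all $z\in Z$, all $\theta\in\Theta$ and all unit vectors $v$. Let $\mathcal K(s)$ be the infimum of $\eta+s\Gamma$ over all such factorizations.

**Theorem 3.** *Suppose that Assumption 2 holds and $t\ge32\lambda m/r$. Then*
$$c\,r\left(\frac1{\sqrt m}+\mathcal K\Big(\frac1M\Big)\right)\ \le\ \mathcal E^*\ \le\ \frac C\lambda\left(\frac1{\sqrt m}+\mathcal K\Big(\frac{\sqrt{d\log m\,\log(1/\delta)}}M\Big)\right).$$
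*The upper bound holds for every $t$. It is attained by sending a feature vector $\phi(z)$ plus the noise (1).*

The proof, in Appendix D, extracts a factorization from an arbitrary protocol. Its last step uses the duality between two-point bounds and linear estimators (Juditsky and Nemirovski, 2009). The theorem also bounds what any setup can be worth.

**Corollary 2.** *In the setting of Theorem 3, suppose that some $t$-private protocol has error $\mathcal E$ with $m$ machines. Then a locally private protocol without shared keys has error $C\mathcal E/(r\lambda)$ with $\tilde O\big(m^2/(1+u)\big)$ machines.*

Our last result shows that the effect of dropouts needs neither collusion nor contrived losses. In Huber regression, $\ell(\theta;x,y)=H(\langle x,\theta\rangle-y)$, where $\|x\|\le1$ and $H'(s)=\max(-1,\min(s,1))$.

**Theorem 4.** *Let $k=\lceil2\log_2m\rceil+3$ and $d\ge k$. Every $0$-private protocol for Huber regression has error at least $p^2/(96k^3)$.*

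The proof is in Appendix E. It uses the correlation between threshold functions and parities, as in Kalai et al. (2008).

## 6 Discussion

Dropouts and collusion both enlarge the region that the server can explore by replaying the protocol. Dropouts also reduce the benefit of correlating the noise. Theorems 1 and 2 show that these two effects account for the whole cost of one-shot privacy, up to the hidden factors.

Our dropout bounds concern systems in which only the server receives the messages. They do not apply if a second online party, such as a decryption committee, fixes the set of participants. In that sense they show that such a party, or a further round, is necessary.

Several questions remain.

- The guarded algorithm uses at least exponentially long messages, and an efficient version would be valuable.
- For $n>1$, the lower bound also holds when the entire dataset of a machine is protected, but we do not claim that it is tight there.
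- We do not know the analogue of Theorem 3 without collusion.
- Our privacy notion is statistical, and we have not treated computationally bounded adversaries.

# Appendices

## A Preliminaries

### A.1 Replays and influences

**Lemma 1.** *For any set $A$ and any data for the machines in $T$, the resulting output can be computed from $V_T$.*

*Proof.* The view contains the server's key, the messages of the machines outside $T$, and the keys needed to form the other messages. ∎

We will use random coalitions that contain each machine independently with probability at most $t/(8m)$. Such a coalition satisfies
$$\Pr(|T|>t)\le\frac{(t/8)^{t+1}}{(t+1)!}\le2^{-t-1}. \tag{2}$$

**Lemma 2.** *Let $g$ map subsets of $[m]$ to $[-1,1]$. Let $A$ contain each $i$ independently with probability $q_i$, where $|q_i-(1-p)|\le p/2$. Define the influence of $i$ by*
$$D_i=\mathbb E\big[g(A\cup\{i\})-g(A\setminus\{i\})\big].$$
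*Then*
$$\mathbb E\,g(A)=\mathbb E\,g(A\setminus\{i\})+q_iD_i,\qquad \sum_iD_i^2\le\frac{7m}{1+u}.$$

*Proof.* The identity follows by conditioning on whether $i\in A$.

Clearly $\sum_iD_i^2\le4m$. If $p>0$, the variables $(1_{i\in A}-q_i)/\sqrt{q_i(1-q_i)}$ are orthonormal, and their inner products with $g$ are $\sqrt{q_i(1-q_i)}\,D_i$. Since $q_i(1-q_i)\ge p/3$, Bessel's inequality gives $u\sum_iD_i^2\le3m$. Add the two bounds. ∎

### A.2 Differential privacy

**Lemma 3.** *If $\mu$ and $\nu$ are $(\varepsilon,\delta')$-close, there is a function $\varphi$ with $|\varphi|\le2\varepsilon$ such that, for all bounded $g$,*
$$\Big|\int g\,d\mu-\int g\,(1+\varphi)\,d\nu\Big|\le2\delta'\|g\|_\infty .$$
*If $\mu=\nu$, we may take $\varphi=0$.*

*Proof.* Let $1+\varphi$ be the density of the absolutely continuous part of $\mu$ with respect to $\nu$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. The total mass of $|\mu-(1+\varphi)\nu|$ is the sum of the masses of $(\mu-e^\varepsilon\nu)_+$ and $(e^{-\varepsilon}\nu-\mu)_+$. Each is at most $\delta'$. ∎

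A *Gaussian release* is a statistic of $\ell_2$-sensitivity at most $\Delta$ plus independent Gaussian noise of standard deviation $\kappa\Delta$ in each coordinate.

**Lemma 4.**

*(a) If $\kappa\ge3\sqrt{Q\log(1/\delta)}/\varepsilon$, then $Q$ adaptively chosen Gaussian releases are jointly $(\varepsilon,\delta)$-differentially private.*

*(b) Let $W_i$ be as in (1), and let each $v_i$ be a statistic of $X_i$ with sensitivity at most $\Delta$. Then $(v_i+\kappa\Delta W_i)_{i\le m}$ is a function of two Gaussian releases. For each $A$, the coordinates of $\sum_{i\in A}W_i$ are independent and have variance at most $1+m-|A|$.*

*Proof.* (a) By Bun and Steinke (2016), the releases satisfy $\varrho$-concentrated differential privacy with $\varrho=Q/(2\kappa^2)$. This implies $\big(\varrho+2\sqrt{\varrho\log(1/\delta)},\,\delta\big)$-differential privacy, and the first parameter is at most $\varepsilon$.

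(b) Release $(U_i)_{i\le m}=(v_i+\kappa\Delta G_i)_{i\le m}$ and $U_0=\sum_iv_i+\kappa\Delta G_0$. Then
$$v_i+\kappa\Delta W_i=U_i-\frac1m\sum_{j=1}^mU_j+\frac{U_0}m .$$
The variance in question equals $|A|(m-|A|)/m+|A|^2/m^2$. ∎

We apply (b) with $v_i=0$ for $i\in T$. This accounts for the noise known to the coalition.

### A.3 Two-point tests

**Lemma 5.** *Consider a protocol with error $\mathcal E$ and admissible distributions $P_0,P_1$ with objectives $F_0,F_1$. Let $\theta$ minimize $F_0$, with $\|\theta\|\le1-3\mathcal E$. Suppose that $\nabla F_1$ is $\sigma$-Lipschitz and $\|\nabla F_1(\theta)\|>2\sigma\mathcal E$. Then $g=1\{\|\hat\theta-\theta\|>\mathcal E\}$ has mean at most $1/3$ under $P_0$ and at least $2/3$ under $P_1$.*

*Proof.* A minimizer of $F_1$ within $2\mathcal E$ of $\theta$ would be interior, hence stationary. This contradicts the bound on the gradient. So the two minimizers are more than $2\mathcal E$ apart. ∎

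Suppose that two admissible distributions have objectives with gradients $\pm re_1$ at $0$. Let $P_0$ be their equal mixture. Let $P_1$ have weights $(1\pm\eta)/2$, where $\eta=1/(4\sqrt{mn})$. By Pinsker's inequality, the laws of the $mn$ samples have total variation distance below $1/3$. Lemma 5 with $\sigma=2$ then gives
$$\mathcal E\ge\frac r{16\sqrt{mn}}. \tag{3}$$

## B Proof of Theorem 1

The first term follows from (3), applied to the losses $\frac14\|\theta\pm e_1/2\|^2$. Put $L=\log(mn)$. The first term dominates the second, up to a constant, if $t+u\le C_0L$. We therefore assume $t+u>C_0L$ for a large universal $C_0$.

Let $a=\max(t/8,u/2)/m$, so that $(t+u)/(10m)\le a\le1/8$. We speak of the *collusion case* if $a=t/(8m)$, and of the *dropout case* otherwise. In the collusion case $t\ge\frac45C_0L$, so the probability in (2) is at most $1/(1000mn)$.

### B.1 The hard distributions

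Following SSG, we combine disjoint bumps with a random linear term. For a small universal $c_1$, set
$$N=\big\lceil(125(1+M))^2\big\rceil,\quad k=\min(d,\lceil\log_2N\rceil),\quad b=\frac{c_1a}{k\sqrt{nL}},\quad h=bN^{-1/k}.$$
Since $k\le CL$ and $N^{-1/k}\ge\frac12N^{-1/d}$,
$$h\ge c\,a\,n^{-1/2}L^{-3/2}(1+M)^{-2/d}. \tag{4}$$
A regular grid in $[-b,b]^k\times\{0\}^{d-k}$ contains points $v_1,\dots,v_N$ at mutual distance at least $2h$. The balls of radius $h$ around them lie in $\Theta$.

Let $\Psi(x)=c_0x_1\chi(\|x\|^2)$, where $\chi$ is smooth, equals 1 on $[0,1/4]$ and vanishes on $[1,\infty)$. For a universal $c_0\in(0,1/4]$, the gradient and the Hessian of $\Psi$ have norm at most $1/4$.

For a *tilt* $\xi\in\{\pm e_1,\dots,\pm e_k\}$ and *signs* $z\in\{\pm1\}^N$, define
$$f_{\xi,z}(\theta)=\frac14\Big\|\theta-\frac\xi2\Big\|^2+h^2\sum_{j=1}^Nz_j\,\Psi\Big(\frac{\theta-v_j}h\Big).$$
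The Hessian lies between $I/4$ and $3I/4$, and the gradient has norm at most 1. Hence $f_{\xi,z}\in\mathcal F$.

For $\mu\in[-1,1]^N$, let $P_{j,\mu}$ draw independent signs with means $\mu$. It draws the tilt independently, with density $1+2k\langle v_j,\xi\rangle$ relative to the uniform law. Then $\mathbb E\xi=2v_j$, and the expected gradient vanishes at
$$\theta^*=v_j-2c_0h\mu_je_1 .$$

Suppose, for a contradiction, that $\mathcal E\le c_0h/30$. Let $\hat\mu_j$ be $\langle v_j-\hat\theta,e_1\rangle/(2c_0h)$, clipped to $[-1,1]$. Under $P_{j,\mu}$, we have $|\hat\mu_j-\mu_j|\le1/60$ with probability at least $2/3$. For $\mu$ uniform on $[-1,1]^N$, it follows that
$$\mathbb E[\mu_j\hat\mu_j]\ge\mathbb E\Big[\frac23\Big(\mu_j^2-\frac{|\mu_j|}{60}\Big)-\frac{|\mu_j|}3\Big]=\frac1{20}. \tag{5}$$

### B.2 Accuracy forces correlation with the samples

Let $\xi^i$ denote the $n$ tilts of machine $i$. Let $w_j$ be their joint density under $P_{j,\mu}$, relative to the uniform law.

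Under either law, $\log w_j$ is a sum of $n$ independent terms. Each term is at most $4kb$ in absolute value, and its mean is at most $8k^2b^2$ in absolute value. For small $c_1$, Hoeffding's inequality gives, under either law,
$$\Pr\big(|w_j-1|>a/2\big)\le\Pr\big(|\log w_j|>a/4\big)\le2e^{-L/(2048c_1^2)}\le\frac1{400m}.$$

Put $\bar w_j=(w_j-1)\,1\{|w_j-1|\le a/2\}$ and $\tilde w_j=1+\bar w_j-\mathbb E\bar w_j$, with expectations under the uniform law. Then $\tilde w_j$ is a density, and
$$|\tilde w_j-1|\le a,\qquad \mathbb E|\tilde w_j-w_j|\le2\,\mathbb E\big[(w_j+1)\,1\{|w_j-1|>a/2\}\big]\le\frac1{100m}.$$

Define *experiment $j$* as follows. Draw $\mu$ and all signs as above. Draw each $\xi^i$ with density $y_j$, and let machine $i$ arrive with probability $q_j(\xi^i)$, where
$$(y_j,q_j)=\begin{cases}(\tilde w_j,\ 1-p)&\text{in the collusion case,}\\ (1,\ (1-p)\tilde w_j)&\text{in the dropout case.}\end{cases}$$

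In both cases a machine arrives with probability $1-p$, and given arrival its tilts have density $\tilde w_j$. Replacing $w_j$ by $\tilde w_j$ on all $m$ machines changes the left side of (5) by at most $1/100$. Hence $\mathbb E_j[\mu_j\hat\mu_j]\ge1/25$, where $\mathbb E_j$ refers to experiment $j$.

Let $z^{il}$ be the signs of sample $l$ of machine $i$, and put $\Upsilon(\mu_j)=\mathbb E_j[\hat\mu_j\mid\mu_j]$. Differentiating the likelihood and then integrating by parts gives the fingerprinting identity (Bun et al., 2017):
$$\sum_{i,l}\mathbb E_j\big[\hat\mu_j(z_j^{il}-\mu_j)\big]=\mathbb E\big[(1-\mu_j^2)\Upsilon'(\mu_j)\big]=2\,\mathbb E_j[\mu_j\hat\mu_j]\ge0.08. \tag{6}$$

With all data and keys fixed, let $D_{ij}$ be the influence of machine $i$ on the function $A\mapsto\hat\mu_j$, under the arrival probabilities of experiment $j$. These probabilities satisfy the hypothesis of Lemma 2. Given $\mu$, the output on $A\setminus\{i\}$ is independent of $z^{il}$. Lemma 2 therefore gives
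$$\mathbb E_j\big[\hat\mu_j(z^{il}_j-\mu_j)\big]=\mathbb E_j\big[q_j(\xi^i)D_{ij}(z^{il}_j-\mu_j)\big],\qquad\sum_iD_{ij}^2\le\frac{7m}{1+u}. \tag{7}$$

### B.3 Privacy limits this correlation

Fix $(i,l)$. We reproduce all $N$ experiments from a single run of the protocol. In this run, $\mu$ and the signs are drawn as before, and all tilts are uniform.

In the dropout case, let $T=\emptyset$. In the collusion case, put each machine other than $i$ into $T$ independently with probability $a$. For each $j$, give the members of $T$ substitute tilts with density $(\tilde w_j-1+a)/a$.

After substitution $j$, the tilts of the machines other than $i$ are independent with density $y_j$. Weighting by $y_j(\xi^i)$ therefore gives the data and keys the law that they have in experiment $j$.

Let $D_j'$ be the value of $D_{ij}$ after substitution $j$. By Lemma 1, it can be computed from $T$, $V_T$, the tilts, the substitutes and the signs held by $T$. Define
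$$S=\sum_{j=1}^Ny_j(\xi^i)\,q_j(\xi^i)\,D_j'\,(z_j^{il}-\mu_j).$$
Then $|S|\le5N$, and (7) gives
$$\mathbb ES=\sum_j\mathbb E_j\big[\hat\mu_j(z_j^{il}-\mu_j)\big].$$

Now run the protocol with $z^{il}$ replaced by a fresh copy drawn given $\mu$. Let $S'$ be the same expression computed from the new view, with the original $z^{il}$ kept in the last factor. Given everything else, the variables $z_j^{il}-\mu_j$ are independent and centered, with variance at most 1. Since $y_j\le2$ and $q_j\le1$,
$$\mathbb ES'=0,\qquad\mathbb ES'^2\le2\sum_j\mathbb E_jD_{ij}^2 .$$

Consider the joint law of the view and all the variables drawn above. In the two runs these laws are $(\varepsilon,\delta')$-close, where
$$\delta'=\delta+\Pr(|T|>t)\le\frac1{500mn}.$$
Lemma 3 yields
$$\mathbb ES\le2\varepsilon\,\mathbb E|S'|+10N\delta'\le2\varepsilon\Big(2\sum_j\mathbb E_jD_{ij}^2\Big)^{1/2}+\frac{0.02N}{mn}.$$

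Sum over $(i,l)$ and apply (6), (7) and the Cauchy–Schwarz inequality:
$$0.08N\le2\varepsilon n\Big(m\cdot2N\cdot\frac{7m}{1+u}\Big)^{1/2}+0.02N=2\sqrt{14}\,M\sqrt N+0.02N .$$
Hence $\sqrt N\le125M$, contrary to the choice of $N$. So $\mathcal E>c_0h/30$, and (4) completes the proof. ∎

## C Proof of Theorem 2

### C.1 One-shot evaluation with missing inputs

The next lemma is a variant of the general feasibility theorem of Beimel et al. (2014). The symbol $\bot$ marks a missing input.

**Lemma 6.** *Let $\mathcal X\ni\bot$ and $\mathcal O$ be finite sets. A dealer who knows $\Phi:\mathcal X^m\to\mathcal O$ can issue keys with the following properties.*

*(a) With probability at least $0.99$, the server obtains the value of $\Phi$ on the inputs, with $\bot$ in place of each lost one.*

*(b) The law of $V_T$ depends on $\Phi$ and the honest inputs only through the residual function. This function maps a choice of inputs for $T$, and a set of honest inputs to be replaced by $\bot$, to the resulting value of $\Phi$.*

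*Proof.* Work in the group $\mathbb Z_R\times\mathbb Z_{|\mathcal O|}$ with $R=100|\mathcal X|^m$. For each $x\in\mathcal X^m$, independently draw a table $r^x$ of group elements indexed by $[m]\times\mathcal X$. The table is uniform subject to
$$\sum_ir^x(i,x_i)=(0,\Phi(x)).$$
List the tables in a uniformly random order, without their labels. Machine $i$ receives row $i$ of every table, and the server receives column $\bot$ of every table.

Machine $i$ sends entry $(i,X_i)$ of every table. For each table, the server adds the received entries and the $\bot$-entries of the missing machines. The table of the actual input $x$ gives $(0,\Phi(x))$, and every other table gives a uniform element. The server looks for a sum with first component zero, which proves (a).

The part of $r^x$ visible in $V_T$ is uniform unless $x_i\in\{X_i,\bot\}$ for all $i\notin T$. In that case it is uniform subject to one equation. This equation is specified by $(x_i)_{i\in T}$, the set $\{i\notin T:x_i=\bot\}$ and the value $\Phi(x)$. The multiset of the laws of the visible parts thus depends only on the residual function. Since the order is random, (b) follows. ∎

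To apply the lemma, replace each sample by a member of a fixed finite subset of $\mathcal F$ whose gradient is uniformly within $1/(mn)$ of its own. Such a subset exists by the Arzelà–Ascoli theorem. Also round the output to a $1/(mn)$-net of $\Theta$. These changes preserve all sensitivity bounds and are absorbed in the estimates below.

### C.2 Privacy

For fixed query points, $(\gamma_{ik})_i$ is a Gaussian release with sensitivity $2/n$. For fixed centers, the root block also has sensitivity $2/n$.

By a volume argument, at most $(9\cdot2^l)^d$ points of $\mathcal G_l$ lie within $4\rho$ of $c_i$. Each is within $4h_l$ of its parent, so replacing one sample changes its entry by at most $8h_l/n$. Block $l$ therefore has sensitivity at most $\Delta_l$.

In the local version, Lemma 4(b) shows that $V_T$ is a function of at most $K+2|J|+4$ adaptive Gaussian releases and of data-independent randomness. Lemma 4(a) proves privacy.

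In the guarded version, fix $T$ and define a *reference run*. It sums over all $i\notin T$, omits the machines in $T$, and never aborts. Denote its iterates by $\theta_k^\circ$ and its sums by $g_k^\circ$.

We claim that every evaluation of the residual function follows $\theta_0^\circ,\theta_1^\circ,\dots$ until it aborts. Suppose that it has reached $\theta_k^\circ$. At most $10u$ inputs are missing, so $g_k$ and $g_k^\circ$ differ in at most $t+10u$ clipped terms. Hence $\|g_k-g_k^\circ\|<b_k$. If the evaluation does not abort, both vectors lie in the same cell, and the next iterate is $\theta_{k+1}^\circ$. This proves the claim for all data, typical or not.

The residual function is therefore determined by

- the shifts, and the noises of the machines in $T$;
- the vectors $\gamma_{ik}(\theta_k^\circ)$ for $i\notin T$;
- the noisy blocks of the machines $i\notin T$, formed with center $\theta_K^\circ$.

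These are jointly private by Lemma 4. Lemma 6(b) transfers the guarantee to $V_T$.

### C.3 Accuracy of Stage 1

By Markov's inequality, $m-|A|\le10u\le m/2$ with probability at least $0.9$. Condition on such a set $A$, and write $F_A=|A|^{-1}\sum_{i\in A}F_i$.

Apply Hoeffding's inequality on $1/(mn)$-nets of $\Theta$ and of the unit sphere, together with Gaussian tail bounds. If the constant in $\tau$ is large, then with probability at least $0.99$, for all $i$, $k$ and $\theta$,
$$\|\gamma_{ik}(\theta)-\nabla F(\theta)\|\le\tau,\qquad\Big\|\frac1m\sum_{i=1}^m\gamma_{ik}(\theta)-\nabla F(\theta)\Big\|\le\frac\tau{\sqrt m},\qquad\|\nabla F_A(\theta)-\nabla F(\theta)\|\le\frac\tau{\sqrt m}. \tag{8}$$

Since $\lambda I\preceq\nabla^2F\preceq I$ in the weak sense, the map $\theta\mapsto\theta-\nabla F(\theta)$ is $(1-\lambda)$-Lipschitz. Thus, for any vector $g$,
$$\|\Pi(\theta-g)-\theta^*\|\le(1-\lambda)\|\theta-\theta^*\|+\|g-\nabla F(\theta)\|. \tag{9}$$
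In the local version, (8) and (9) give $\|c_i-\theta^*\|\le\rho$ for all $i$.

In the guarded version, the $k$th shift is independent of $g_k$. Step $k$ therefore aborts with probability at most $2db_k/(40Kdb_k)=1/(20K)$.

Suppose that no step aborts and that $\|\theta_k-\theta^*\|\le\rho_k$. By (8), every $\gamma_{ik}(\theta_k)$ has norm at most $\rho_k+\tau$, so clipping has no effect. The missing machines change $g_k$ by at most $b_k$, and rounding changes it by at most $20Kd^{3/2}b_k$. Since $\alpha\Lambda\le1$,
$$\|\bar g_k-\nabla F(\theta_k)\|\le\frac\tau{\sqrt m}+\frac{\lambda\Lambda b_k}2\le\frac\tau{\sqrt m}+\frac{\lambda\rho_k}2+\frac{\lambda\Lambda\alpha\tau}2 .$$
By (9), $\|\theta_{k+1}-\theta^*\|\le\rho_{k+1}$. Solving the recursion gives
$$\rho_K\le\frac1{mn}+\frac{2\tau}{\lambda\sqrt m}+\Lambda\alpha\tau .$$

The local version is used only when $\alpha\Lambda>1$. In both versions, then, all centers are within $\rho$ of $\theta^*$, and
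$$\rho=\tilde O\Big(\frac1{\sqrt{mn}}+\frac{t+u}{m\sqrt n}\Big). \tag{10}$$

### C.4 Accuracy of Stage 2

If $J<0$, then $M<3^d$ and $(1+M)^{2/d}\le16$, so (10) suffices. Assume $J\ge0$.

The ancestors of a candidate $x$ lie within $2\rho$ of $x$, hence within $4\rho$ of $c_i$ for every $i\in A$. The sum defining $\hat\nabla F(x)$ therefore telescopes to $\nabla F_A(x)$ plus Gaussian noise.

For $d\ge2$, we have $\Delta_l\le\Delta_J\le8h_JM/n$. For $d=1$, we have $\Delta_l\le48/n$. By Lemma 4(b), each coordinate of the noise has standard deviation at most
$$\frac{2\kappa\sqrt{1+10u}}m\Big(\frac2n+\sum_{l=0}^J\Delta_l\Big)=\tilde O\Big(\frac1M+h_J\Big).$$

There are at most $M^2$ candidates, and $1/M=\tilde O\big((mn)^{-1/2}\big)$. With probability at least $0.99$, all candidates thus satisfy
$$\|\hat\nabla F(x)-\nabla F(x)\|\le\eta,\qquad\eta=\tilde O\big((mn)^{-1/2}+h_J\big).$$

The point of $\mathcal G_J$ nearest to $\theta^*$ is a candidate, and its gradient has norm at most $h_J$. Consequently,
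$$\lambda\|\hat\theta-\theta^*\|\le\|\nabla F(\hat\theta)\|\le h_J+2\eta .$$
The maximality of $J$ gives $h_J\le18\rho M^{-2/d}$, and $M\ge3$. Together with (10), this proves the error bound. The failure probabilities sum to less than $1/3$.

Finally, let $u/m$ be bounded below by a constant. Use the local version with $G_i$ in place of $W_i$. Then (10) still holds, and the variance $1+10u$ is replaced by at most $m=O(u)$. ∎

## D Proof of Theorem 3 and Corollary 2

### D.1 Lower bound

The term $cr/\sqrt m$ follows from (3). We show that a protocol with error $\mathcal E$ forces $\mathcal K(1/M)\le46\mathcal E/r$. Since $\mathcal K\le1$, we may assume $\mathcal E\le1/3$. Let $a=t/(8m)$, so that $\lambda\le ar/4$.

**The features.** For each $i$, let $T$ contain each other machine independently with probability $a$. Let $\nu_{i,z}$ be the law of $(T,V_T)$ when machine $i$ holds $z$ and all other machines outside $T$ hold $z_0$.

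By (2), $\nu_{i,z}$ and $\nu_{i,z_0}$ are $(\varepsilon,\delta')$-close with $\delta'=\delta+2^{-t-1}$. Let $\varphi_{i,z}$ be the function given by Lemma 3, and set
$$\phi(z)=\frac{(\varphi_{1,z},\dots,\varphi_{m,z})}{2\varepsilon\sqrt m}\ \in\ \mathcal H=\bigoplus_iL^2(\nu_{i,z_0}).$$
Then $\|\phi(z)\|\le1$ and $\phi(z_0)=0$.

Fix a unit vector $v$ and a point $\theta$ with $\|\theta\|\le1-3\mathcal E$. Put $G(z)=\langle v,\nabla\ell(\theta;z)\rangle$. Extend $G$ and $\phi$ linearly to finitely supported signed measures.

**Claim.** *If $\sigma=P^+-P^-$ is a difference of finitely supported distributions, then*
$$|G(\sigma)|\le\frac{20\mathcal E}r+23\,\mathcal EM\,\|\phi(\sigma)\| .$$

*Proof.* Assume $|G(\sigma)|>20\mathcal E/r$, and put $\beta=5a\mathcal E/|G(\sigma)|\le ar/4$. For $s\in[0,1]$, consider
$$P_s=(1-a)\delta_{z_0}+(a-\beta)Q+\beta(P^-+s\sigma).$$
Since $\lambda+\beta\le(a-\beta)r$, Assumption 2 provides a finitely supported distribution $Q$ for which $\nabla F_{P_0}(\theta)=0$.

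The gradient of $F_{P_1}$ is $2a$-Lipschitz, and $\|\nabla F_{P_1}(\theta)\|\ge\beta|G(\sigma)|=5a\mathcal E$. Let $g$ be the test of Lemma 5, and let $D_i$ be its influences for fixed data and keys. By the mean value theorem and Lemma 2, for some $s$,
$$\frac13\le\frac d{ds}\mathbb E_s\,g=\beta(1-p)\sum_i\sum_z\sigma(z)\,\mathbb E_s[D_i\mid z_i=z]. \tag{11}$$
The terms $g(A\setminus\{i\})$ cancel here, because they do not depend on $z_i$ and $\sigma$ has total mass zero.

Write $P_s=(1-a)\delta_{z_0}+aR_s$, and regard $T$ as the set of machines other than $i$ that draw from $R_s$. By Lemma 1, averaging $D_i$ over their data gives a function $\bar D_i(T,V_T)\in[-1,1]$ with
$$\mathbb E_s[D_i\mid z_i=z]=\int\bar D_i\,d\nu_{i,z}.$$
The laws $\nu_{i,z}$ do not depend on $\theta$, $v$, $P^\pm$ or $s$. This is why a single feature map serves all of them.

Since $P_s(z_0)\ge7/8$, Jensen's inequality and Lemma 2 give
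$$\sum_i\int\bar D_i^2\,d\nu_{i,z_0}\le\frac87\sum_i\mathbb E_sD_i^2\le\frac{8m}{1+u}.$$
Apply Lemma 3 to (11), using again that $\sigma$ has mass zero. The Cauchy–Schwarz inequality then gives
$$\frac13\le\beta\sqrt{\frac{8m}{1+u}}\cdot2\varepsilon\sqrt m\,\|\phi(\sigma)\|+4\beta m\delta'\le6\beta M\|\phi(\sigma)\|+\frac{t\delta'}8 .$$
The last term is below $1/6$. Substituting the value of $\beta$ yields $|G(\sigma)|\le180\,a\mathcal EM\|\phi(\sigma)\|$, and $a\le1/8$. ∎

**Duality.** Now let $\sigma$ be any finitely supported signed measure. Subtracting $\sigma(Z)\delta_{z_0}$ changes neither $G(\sigma)$ nor $\phi(\sigma)$. The result is a difference of two distributions, multiplied by a factor of at most $\|\sigma\|_1$. By the claim,
$$|G(\sigma)|\le\eta\|\sigma\|_1+\Gamma\|\phi(\sigma)\|,\qquad\eta=20\mathcal E/r,\quad\Gamma=23\mathcal EM .$$

Equip $\ell_1(Z)\oplus\mathcal H$ with the norm $\eta\|\cdot\|_1+\Gamma\|\cdot\|$. The functional $(\sigma,\phi(\sigma))\mapsto G(\sigma)$ has norm at most 1 on a subspace. Its Hahn–Banach extension gives $\psi_{\theta,v}\in\mathcal H$ with
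$$\|\psi_{\theta,v}\|\le\Gamma,\qquad|G(z)-\langle\psi_{\theta,v},\phi(z)\rangle|\le\eta\quad\text{for all }z.$$

Every remaining $\theta\in\Theta$ is within $3\mathcal E$ of a point already treated, which adds $3\mathcal E$ to $\eta$. Hence $\mathcal K(1/M)\le20\mathcal E/r+26\mathcal E\le46\mathcal E/r$.

### D.2 Upper bound

Fix an $(\eta,\Gamma)$-factorization. Round each data point to a fixed finite subset of $Z$, changing its gradient uniformly by at most $1/m$. The features of this subset span a finite-dimensional space.

Machine $i$ sends $\phi(z_i)+2\kappa W_i$, where $\kappa=3\sqrt{2\log(1/\delta)}/\varepsilon$. By Lemma 4, this is $t$-private for every $t$.

Condition on $m-|A|\le10u$. Let $\bar Y$ be the average of the received messages, and let $\ell_A$ be the average loss of their senders. Let $\theta$ range over a $1/m$-net of $\Theta$, and $v$ over a $1/2$-net of the unit sphere. By Lemma 4(b) and a union bound, with probability at least $0.99$,
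$$\big|\langle\psi_{\theta,v},\bar Y\rangle-\langle v,\nabla\ell_A(\theta)\rangle\big|\le\eta':=\eta+\frac1m+C\,\Gamma\,\frac{\sqrt{d\log m\,\log(1/\delta)}}M$$
for all these pairs.

At each net point $\theta$, the server takes the vector that best fits these estimates in the maximum norm over $v$. This vector is within $4\eta'$ of $\nabla\ell_A(\theta)$. Using nearest net points, the server knows $\nabla\ell_A$ within $5\eta'$ on all of $\Theta$.

Put $F_A=\ell_A+\frac\lambda2\|\cdot\|^2$, and let $\theta_A$ be its minimizer over $\Theta$. This point is fixed by the projected gradient step, so (9) applies to $F_A/2$. Projected gradient descent therefore finds a point within $C\eta'/\lambda$ of $\theta_A$.

Strong convexity and the optimality conditions of $\theta_A$ and $\theta^*$ give
$$\lambda\|\theta_A-\theta^*\|\le\|\nabla F_A(\theta^*)-\nabla F_P(\theta^*)\| .$$
By Chebyshev's inequality, the right side is at most $C/\sqrt m$ with probability at least $0.99$. Taking the infimum over factorizations proves Theorem 3. ∎

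### D.3 Proof of Corollary 2

Run the protocol of Appendix D.2 on $m'$ machines with independent noise. The last term of $\eta'$ becomes
$$C\,\Gamma\,\frac{\sqrt{d\log m'\,\log(1/\delta)}}{\varepsilon\sqrt{m'}}.$$
This is at most $C\Gamma/M$ once $m'/\log m'\ge d\log(1/\delta)\,m^2/(1+u)$. Such an $m'$ exceeds $m$, so the error is at most $\frac C\lambda\big(m^{-1/2}+\mathcal K(1/M)\big)$. By the lower bound of Theorem 3, this is at most $C\mathcal E/(r\lambda)$. ∎

## E Proof of Theorem 4

Assume $p>0$ and put $a=p/2$. Let $z=(\xi,y)$ be uniform on $\{\pm1\}^k\times\{-1,-2\}$, and let $x=\xi/\sqrt k$, padded with zeros. On $\Theta$, the gradient of the loss is $x$ if $y=-2$. It is $x\big(1+\min(\langle x,\theta\rangle,0)\big)$ if $y=-1$.

Let $S$ range over the nonempty subsets of $[k-1]$ of even size. There are $2^{k-2}-1\ge m^2$ of them. For $s\in[0,1]$, let $P_{S,s}$ have density
$$w_{S,s}(z)=1-1_{\{y=-2\}}\frac ak\sum_{j\in S}\xi_j+s\,a\,\chi_S(z),\qquad\chi_S(z)=1_{\{y=-1\}}\,\xi_k\prod_{j\in S}\xi_j .$$
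Note that $|w_{S,s}-1|\le a$.

**The minimizers are separated.** For $s=0$ and $\theta$ supported on the first $k$ coordinates, the gradient of the objective is
$$\Big(\lambda+\frac1{4k}\Big)\theta-\frac a{2k^{3/2}}\mathbf 1_S .$$
It vanishes at a point $\theta_S=b\mathbf 1_S$ with $b\ge a/k^{3/2}$ and $\|\theta_S\|\le2a$.

For $s=1$, the $k$th coordinate of the gradient at $\theta_S$ equals
$$-\frac{ab}{4k}\,\mathbb E\Big[\Big|\sum_{j\in S}\xi_j\Big|\prod_{j\in S}\xi_j\Big].$$
To evaluate it, average over two coordinates of $S$, and let $R$ be the sum of the others. Since $R$ is even,
$$\tfrac14\big(|R+2|-2|R|+|R-2|\big)=1_{\{R=0\}} .$$
On $\{R=0\}$, the product of the other coordinates is constant. The expectation therefore has absolute value $\Pr(R=0)\ge1/\sqrt{2k}$.

The gradient at $\theta_S$ thus has norm at least $a^2/(6k^3)$. Suppose that $\mathcal E<a^2/(24k^3)$. For every $S$, Lemma 5 with $\sigma=2$ gives a test $g_S$ whose mean increases by at least $1/3$ from $s=0$ to $s=1$.

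**Some pair cannot be distinguished.** Draw all data uniformly, and let machine $i$ arrive with probability $(1-p)w_{S,s}(z_i)\le1$. The output then has the same law as under $P_{S,s}$. By the identity in Lemma 2,
$$\frac d{ds}\mathbb E\,g_S=(1-p)\,a\sum_i\mathbb E[\chi_S(z_i)D_i].$$
Here $D_i\in[-1,1]$ is a function of $V_\emptyset$ and the data of the machines other than $i$.

Let $\nu_{i,z}$ be the joint law of these variables given $z_i=z$. It does not depend on $S$ or $s$. Fix a point $z_*$, and let $\varphi_{i,z}$ be given by Lemma 3 for the pair $\nu_{i,z},\nu_{i,z_*}$. Since $\chi_S$ has mean zero,
$$\big|\mathbb E[\chi_S(z_i)D_i]\big|\le\beta_{i,S}+2\delta,\qquad\beta_{i,S}=\big\|\mathbb E_z[\chi_S(z)\varphi_{i,z}]\big\|_{L^2(\nu_{i,z_*})}.$$

The functions $\chi_S$ are orthogonal and have norm at most 1. Bessel's inequality gives $\sum_S\beta_{i,S}^2\le4$, so the average of $\beta_{i,S}$ over $S$ is at most $2/m$. Hence some $S$ has $\sum_i\beta_{i,S}\le2$.

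For this $S$, the derivative is at most $3a<1/3$ for all $s$, a contradiction. Therefore $\mathcal E\ge a^2/(24k^3)=p^2/(96k^3)$. ∎
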